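\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate{label=(\roman*)}

\newcommand\R{\mathbb{R}}
\newcommand\EE{\mathcal{E}}
\newcommand\FF{\mathcal{F}}
\newcommand\HH{\mathcal{H}}
\newcommand\KK{\mathcal{K}}
\newcommand\NN{\mathcal{N}}
\newcommand\TT{\mathcal{T}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\eps{\varepsilon}
\newcommand\weakly{\rightharpoonup}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On Mignot's Theorem for Sets with Upper and Lower Bounds in Dual Spaces}
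\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sets with upper and lower bounds in the dual of a Dirichlet space are in general not polyhedric, so Mignot's differentiability theorem does not apply to the associated variational inequalities of the second kind. We prove that its conclusion nevertheless holds if the problem is governed by a generator whose square is Markovian up to lower order terms, the embedding into $L^2$ is compact, and the load satisfies a Slater condition. For the bounds $\pm1$, this condition says that the $L^\infty$-distance from the load to the Dirichlet space is less than one. The result covers $(-\Delta)^s$ with $s\le1/2$ and scalar Tresca friction on $C^{1,1}$-domains, and the constant one is optimal. For $(-\Delta)^s$ with $1/2<s<1$, Mignot's formula fails, but the solution map is directionally differentiable at every bounded load, with an explicit curvature term. In dimension at least two, boundedness cannot be weakened to integrability to all finite powers. No assumption is made on the solution or on its zero set.
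\end{abstract}

\noindent\textbf{MSC:} 31C25, 35B30, 35R11, 47J20, 49K40

\section{Introduction}

The sensitivity analysis of obstacle problems rests on two facts, see \cite{Mi,Ha}. First, the metric projection onto a polyhedric set is directionally differentiable, and its derivative is the projection onto the critical cone. We refer to this description of the derivative as \emph{Mignot's formula}. Second, sets with pointwise bounds in a Dirichlet space $V$ are polyhedric. Together, these facts give differentiability without any knowledge of the contact set.

For friction problems and other variational inequalities of the second kind,
\begin{equation}\label{eq:VI}
y\in V,\qquad \dual{Ay-f}{v-y}+j(v)-j(y)\ge0\qquad\forall v\in V,
\end{equation}
this argument breaks down. If $j(v)=\int_\Omega(bv^+-av^-)\dd\mu$, then \eqref{eq:VI} is dual to a projection problem for the set
\begin{equation}\label{eq:M}
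M:=\{p\in L^2(\Omega)\mid a\le p\le b\text{ a.e.\ in }\Omega\}\subset V^\star .
\end{equation}
It was shown in \cite{CWa} that $M$, with $a=-1$ and $b=1$, is not polyhedric in $H^{-s}(\Omega)$, $0<s\le1$, in the space $H^{-1/2}$ over a Lipschitz boundary, and in the duals of many other Dirichlet spaces.

This leaves open whether the solution map $S:f\mapsto y$ is differentiable. The results of \cite{So}, \cite[Section~4.5]{SZ}, \cite{DM} and \cite{HS} assume polyhedricity at the solution or impose conditions on its zero set. For $V=H_0^1(\Omega)$, a curvature term on the zero set was identified in \cite{CM}, again under structural assumptions; see also \cite{Ch}. Directional differentiability is equivalent to the second-order epi-differentiability of $j$, see \cite{Do,CWb}, but this property is hard to verify. In the analysis of Tresca friction in \cite{BCJ}, it is a hypothesis, which is checked in special cases.

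In this paper, we answer the question under conditions on the data alone. We prove the following.
\begin{enumerate}
\item Let $W$ be a regular Dirichlet space whose generator has a square that is Markovian up to lower order terms, and let the restriction $W\to L^2(\Omega)$ be compact. Let $V$ consist of the elements of $W$ that vanish outside $\Omega$, and let $A$ be the generator up to a term of order zero. Then Mignot's formula holds for $M$ at every load $f$ that satisfies the Slater condition
\begin{equation}\label{eq:slater}
\exists f_1\in W,\ \eps>0:\qquad a+\eps\le f-f_1\le b-\eps\quad\text{a.e.\ in }\Omega .
\end{equation}
The bounds only have to be square integrable. The result applies to $(-\Delta)^s$ with $0<s\le1/2$ and to the Dirichlet-to-Neumann map of a $C^{1,1}$-domain, and it covers points at which $M$ is not polyhedric.
\item Let $A=(-\Delta)^s$, $1/2<s<1$, on a bounded Lipschitz domain, and let $j$ be the $L^1$-norm. Then $S$ is directionally differentiable at every $f\in L^\infty(\Omega)$. The derivative contains a curvature term of the type found in \cite{CM}, and Mignot's formula fails for some smooth loads.
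\item The conditions on the load are sharp. For $s\le1/2$ and for Tresca friction, differentiability can fail if $\eps=0$ in \eqref{eq:slater}, even though $f_1$ and $y$ are smooth. For $1/2<s<1$ and dimension $d\ge2$, it can fail at a load that lies in $L^p$ for all $p<\infty$.
\end{enumerate}
In particular, for $(-\Delta)^s$ with $0<s<1$ and the $L^1$-norm, Mignot's formula holds at all continuous loads if and only if $s\le1/2$, whereas $S$ is directionally differentiable at all bounded loads if and only if $s>1/2$.

The key to (i) is an estimate which shows that the sign of $y$ can be extended from $\{y\ne0\}$ to a function of finite energy. This is a capacitary counterpart of the separation of phases in \cite{ALP}. There, the free boundaries of $\{y>0\}$ and $\{y<0\}$ are shown to be disjoint for $(-\Delta)^s$ with $s\le1/2$ and constant data; see \cite[Appendix~B]{CF} for a variant with an obstacle. The proof in \cite{ALP} uses monotonicity formulas and blow-ups. Ours uses only the Markov property, in the tradition of the regularity estimates of \cite{Br}, which is why it allows rough data and general spaces.

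The paper is organized as follows.

Section~\ref{sec:setting} fixes the setting, describes the cone in Mignot's formula in terms of capacity, and reduces differentiability to the convergence of second-order difference quotients.

Section~\ref{sec:positive} contains the two differentiability results, Theorems~\ref{thm:mignot} and~\ref{thm:curved}.

In Section~\ref{sec:counter}, we construct the counterexamples, see Theorem~\ref{thm:counter}, and Section~\ref{sec:conclusion} discusses the consequences.

\section{Setting and difference quotients}\label{sec:setting}

We use the terminology of \cite{FOT} and assume the following throughout.
\begin{enumerate}
\item $X$ is a locally compact separable metric space, $\mu$ is a Radon measure with full support, and $\EE$ is a regular symmetric Dirichlet form on $L^2(X,\mu)$ with domain $W$. Its generator is the associated self-adjoint operator $L\ge0$. We write $(\cdot,\cdot)$ for the $L^2$-product, $\EE_1:=\EE+(\cdot,\cdot)$ and $\norm v^2:=\EE_1(v,v)$.
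\item $\Omega\subset X$ is an open set of finite measure, the restriction $W\to L^2(\Omega)$ is compact, and $V:=\{v\in W\mid v=0\text{ a.e.\ in }X\setminus\Omega\}$. The choice $\Omega=X$ is allowed.
\item $A:V\to V^\star$ is linear, bounded and coercive.
\item $a,b\in L^2(\Omega)$ satisfy $a\le b$, and $j(v):=\int_\Omega(bv^+-av^-)\dd\mu$, where $v^\pm:=\max(\pm v,0)$.
\end{enumerate}
By regularity, the embeddings $V\hookrightarrow L^2(\Omega)\hookrightarrow V^\star$ are dense. We have two model cases in mind, both with $d\ge1$.
\begin{itemize}
\item[(F)] $X=\R^d$, $L=(-\Delta)^s$ with $0<s<1$, $W=H^s(\R^d)$, $\Omega$ is a bounded Lipschitz domain, and $\dual{Av}{w}=\EE(v,w)$. Here $V$ is the closure of $C_c^\infty(\Omega)$ in $H^s(\R^d)$.
\item[(T)] $X=\Omega=\partial D$ for a bounded $C^{1,1}$-domain $D\subset\R^{d+1}$, $\mu$ is the surface measure, and $V=W=H^{1/2}(\partial D)$. The operators $L$ and $A$ are the Dirichlet-to-Neumann maps of $-\Delta$ and $-\Delta+1$, respectively. Here we set $s:=1/2$.
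\end{itemize}

Elements of $W$ are identified with their quasi-continuous representatives. An inequality between two of them that holds a.e.\ in an open set holds quasi-everywhere (q.e.) in that set. For every $E\subset X$, the cone $\{v\in W\mid v\ge0\text{ q.e.\ on }E\}$ is closed, and hence weakly closed; see \cite[Section~2.1]{FOT}. A bounded sequence in $V$ that converges in $L^2$ converges weakly in $V$. By (ii), truncations and lattice operations are therefore weakly sequentially continuous on $V$.

Problem \eqref{eq:VI} has a unique solution $y=S(f)$, and $S:V^\star\to V$ is Lipschitz continuous. Since $j$ is the support function of $M$, we have $y=S(f)$ if and only if
\[
q:=f-Ay\in M,\qquad q=b\text{ a.e.\ in }\{y>0\},\qquad q=a\text{ a.e.\ in }\{y<0\},
\]
cf.\ \cite[Proposition~2.1]{CWa}. For a fixed load $f$, we put
\[
Z:=\{y=0\},\qquad P_+:=\{q>a\},\qquad P_-:=\{q<b\}.
\]
Let $\TT_M(q)$ be the tangent cone to $M$ at $q$ in $V^\star$. Its polar is the normal cone
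\[
\NN:=\{v\in V\mid v\ge0\text{ a.e.\ in }P_+,\ v\le0\text{ a.e.\ in }P_-\},
\]
and $y\in\NN$. Let $F_\pm$ be the quasi-supports of the measures $\chi_{P_\pm}\mu$. By \cite[Section~4.6]{FOT}, these are quasi-closed sets such that $\mu(P_\pm\setminus F_\pm)=0$ and, for all $v\in W$,
\begin{equation}\label{eq:qsupp}
v=0\text{ a.e.\ in }P_\pm\quad\Longleftrightarrow\quad v=0\text{ q.e.\ on }F_\pm .
\end{equation}
For $E\subset X$, we define the closed convex cone
\[
\KK(E):=\{z\in V\mid z\ge0\text{ q.e.\ on }E\cap F_+,\ z\le0\text{ q.e.\ on }E\cap F_-\}.
\]
The next lemma is a variant of the description of tangent cones in \cite{Mi}.

\begin{lemma}\label{lem:approx}
Let $\rho:X\to[0,\infty)$ be quasi-continuous and let $z\in\KK(\{\rho=0\})$. Then there are bounded $z_k\in V$ and numbers $\gamma_k>0$ such that $z_k\to z$ in $V$, $z_k^\pm\le z^\pm$, and
\begin{equation}\label{eq:sign}
\pm z_k\ge0\quad\text{a.e.\ in }P_\pm\cap\{\rho\le\gamma_k\}.
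\end{equation}
Moreover,
\begin{equation}\label{eq:cone}
\KK(Z)=\overline{\NN+\R y}=\bigl(\TT_M(q)\cap y^\perp\bigr)^\circ .
\end{equation}
\end{lemma}

\begin{proof}
We approximate $w:=z^-$; the argument for $z^+$ is the same. Let $\mathcal C$ be the convex set of all bounded $v\in V$ with $0\le v\le w$ that vanish a.e.\ in $P_+\cap\{\rho\le\gamma\}$ for some $\gamma>0$. We have to show $w\in\overline{\mathcal C}$. By regularity and Mazur's lemma, it suffices to show that $u:=\min(w,\varphi)\in\overline{\mathcal C}$ for every $0\le\varphi\in W\cap C_c(X)$.

Given $\eps>0$, choose an open set $O$ with $\capa(O)<\eps$ such that $u$ and $\rho$ are continuous on $X\setminus O$, the set $F_+\setminus O$ is closed, and $u=0$ on $(F_+\cap\{\rho=0\})\setminus O$. Then $(F_+\cap\{u\ge\eps\})\setminus O$ is compact, and $\rho$ has a positive lower bound on it. Let $e$ be the equilibrium potential of $O$, so that $0\le e\le1$, $e=1$ a.e.\ in $O$, and $\norm e^2<\eps$. The function $(u-\norm\varphi_{L^\infty}e-\eps)^+$ belongs to $\mathcal C$ and converges weakly to $u$ as $\eps\to0$. This proves the first claim.

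The inclusion $\NN+\R y\subset\KK(Z)$ follows from \eqref{eq:qsupp}. Conversely, for $z\in\KK(Z)$ we use the first claim with $\rho=\abs y$ and note that $z_k+\lambda y\in\NN$ for $\lambda\ge\norm{z_k}_{L^\infty}/\gamma_k$. The second identity in \eqref{eq:cone} is the bipolar theorem.
\end{proof}

For $t>0$, consider the second-order difference quotient
\[
J_t(z):=t^{-2}\bigl(j(y+tz)-j(y)-t\dual qz\bigr)=G_t^+(z^-)+G_t^-(z^+),
\]
where
\[
G_t^+(w):=\frac1t\int_\Omega(q-a)\Bigl(w-\frac{y^+}t\Bigr)^+\dd\mu,\qquad
G_t^-(w):=\frac1t\int_\Omega(b-q)\Bigl(w-\frac{y^-}t\Bigr)^+\dd\mu .
\]
Passing from $(y,q,a,b)$ to $(-y,-q,-b,-a)$ exchanges the two functionals, so it is enough to study $G_t^+$. Since $\int_{Z\cap\Omega}(q-a)w\dd\mu\le tG_t^+(w)$ for $w\ge0$, we have
\begin{equation}\label{eq:ae}
t_n\searrow0,\quad 0\le w_n\weakly w,\quad\sup_nG_{t_n}^+(w_n)<\infty
\quad\Longrightarrow\quad w=0\text{ a.e.\ in }Z\cap P_+ .
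\end{equation}
For $g\in V^\star$, it follows from \eqref{eq:VI} that $z_t:=(S(f+tg)-S(f))/t$ satisfies
\begin{equation}\label{eq:VIt}
\dual{Az_t-g}{v-z_t}+J_t(v)-J_t(z_t)\ge0\qquad\forall v\in V.
\end{equation}
The choice $v=0$ shows that $\norm{z_t}$ and $J_t(z_t)$ are bounded. We use the following form of the standard epi-convergence argument, cf.\ \cite{Do,CWb}.

\begin{lemma}\label{lem:criterion}
Let $J:V\to[0,\infty]$ be proper, convex and lower semicontinuous. Assume the following.
\begin{enumerate}
\item Every $v\in\dom J$ is the limit of a sequence $v_k$ with $\limsup_{t\searrow0}J_t(v_k)\le J(v)$ for all $k$.
\item For all $g$ in a dense subset of $V^\star$, if $t_n\searrow0$ and $z_{t_n}\weakly z$, then $J(z)\le\liminf_nJ_{t_n}(z_{t_n})$.
\end{enumerate}
Then $S:V^\star\to V$ is Hadamard directionally differentiable at $f$, and for every $g\in V^\star$ the derivative $\delta=S'(f;g)$ is the unique solution of
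\begin{equation}\label{eq:VIlimit}
\dual{A\delta-g}{v-\delta}+J(v)-J(\delta)\ge0\qquad\forall v\in V.
\end{equation}
\end{lemma}

\begin{proof}
Let $g$, $t_n$ and $z$ be as in (ii). We test \eqref{eq:VIt} with $v_k$, let $n\to\infty$, and then let $k\to\infty$. This gives
\[
\limsup_n\dual{Az_{t_n}}{z_{t_n}}+J(z)\le\dual{Az}{v}-\dual g{v-z}+J(v)\qquad\forall v\in\dom J.
\]
By weak lower semicontinuity, $z$ solves \eqref{eq:VIlimit}. The choice $v=z$ and coercivity yield $z_{t_n}\to z$. Hence $z_t\to\delta$ as $t\searrow0$. The maps $g\mapsto z_t$ and $g\mapsto\delta$ are Lipschitz continuous uniformly in $t$, so the convergence extends to all $g$ and holds in the sense of Hadamard.
\end{proof}

\section{Differentiability without polyhedricity}\label{sec:positive}

Implication \eqref{eq:ae} controls weak limits of difference quotients only almost everywhere. The non-polyhedricity in \cite{CWa} is caused by parts of $Z$ with zero measure and positive capacity, and our task is to determine the limits on such sets. The two subsections do this by different methods.

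\subsection{Dirichlet spaces of square root type}

\begin{definition}\label{def:root}
The space $W$ is of \emph{square root type} if there are a symmetric Dirichlet form $\FF$ on $L^2(X,\mu)$ with domain $\dom L$ and a constant $C_0\ge0$ such that
\[
\abs{(Lu,Lv)-\FF(u,v)}\le C_0\norm u\,\norm v\qquad\forall u,v\in\dom L.
\]
\end{definition}

If $B$ is the generator of any regular symmetric Dirichlet form, then so is $B^\sigma$ for $0<\sigma\le1$, by Bochner subordination. Thus $L=B^s$ satisfies Definition~\ref{def:root} with $C_0=0$ for $0<s\le1/2$. This includes (F) with $s\le1/2$, as well as powers of operators with measurable coefficients and of Laplacians on fractals.

In case (T), we have $\dom L=H^1(\partial D)$, see \cite[Theorem~4.24]{McL}. Hörmander's identity gives
\[
\Bigl|\norm{Lu}_{L^2(\partial D)}^2-\norm{\nabla_{\partial D}u}_{L^2(\partial D)}^2\Bigr|\le C\,\EE(u,u)\qquad\forall u\in H^1(\partial D),
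\]
see \cite[Theorem~1.5 and Corollary~3.2]{GKLP}. By polarization, $H^{1/2}(\partial D)$ is of square root type.

In this subsection, we suppose that there is a bounded linear map $R:V\to W$ with
\begin{equation}\label{eq:A}
\dual{Av}{w}=\EE_1(v,w)+(Rv,w)\qquad\forall v,w\in V.
\end{equation}
In (F), this holds with $Rv=-v$. It also holds in (T). Indeed, the extensions of $v$ that define $A$ and $L$ differ by an element of $H^2(D)\cap H_0^1(D)$, so $A-L$ is bounded on $H^{1/2}(\partial D)$.

\begin{proposition}\label{prop:separation}
Let $W$ be of square root type, let \eqref{eq:A} hold, and let $f\in L^2(\Omega)$ satisfy \eqref{eq:slater}. Then, for $y=S(f)$, there is a $\psi\in W$ with
\[
\abs\psi\le1,\qquad\psi=\pm1\text{ a.e.\ in }\{\pm y>0\},\qquad
\norm\psi\le\frac{1+C_0}\eps\,\norm{f_1-Ry}.
\]
\end{proposition}

\begin{proof}
Set $\tilde f:=f_1-Ry\in W$. Define $\tilde a:=a-f+f_1$ and $\tilde b:=b-f+f_1$ in $\Omega$, and $\tilde a:=-\infty$ and $\tilde b:=\infty$ in $X\setminus\Omega$. Then $\tilde a\le-\eps$ and $\tilde b\ge\eps$. With the convention $\infty\cdot0=0$, the function $y$ is the minimizer over $W$ of
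\[
\Phi(v):=\tfrac12\norm v^2-(\tilde f,v)+\int_X(\tilde bv^+-\tilde av^-)\dd\mu .
\]
Let $\beta_n(x,r):=\max(\tilde a(x),\min(nr,\tilde b(x)))$, and define $\Phi_n$ by replacing the last integrand with $\int_0^{v(x)}\beta_n(x,r)\dd r$. Since $\abs{\beta_n(x,r)}\le n\abs r$, the minimizer $y_n$ of $\Phi_n$ belongs to $\dom L$ and satisfies
\begin{equation}\label{eq:reg}
Ly_n+y_n+p_n=\tilde f,\qquad p_n:=\beta_n(\cdot,y_n)\in L^2(X,\mu).
\end{equation}
Testing with $y_n$ gives $\norm{y_n}\le\norm{\tilde f}$. The functionals $\Phi_n$ increase to $\Phi$, so $\Phi_m(y_n)\le\Phi(y)$ for $n\ge m$. Every weak accumulation point $\hat y$ of $(y_n)$ thus satisfies $\Phi_m(\hat y)\le\Phi(y)$ for all $m$, which forces $\hat y=y$. Hence $y_n\to y$ in $L^2(\Omega)$.

Let $T:\R\to[-\eps,\eps]$ be the truncation. The Slater condition gives
\[
\psi_n:=T(p_n)=T(ny_n),
\]
and the last expression no longer contains the bounds explicitly. As $\dom L$ is the domain of a Dirichlet form, $\psi_n\in\dom L$. We test \eqref{eq:reg} with $L\psi_n+\psi_n$ and estimate the two terms on the left.

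For $u\in\dom L$ and $\lambda>0$, the function $u_\lambda:=T(u)+\lambda(u-T(u))$ satisfies $T(u_\lambda)=T(u)$. Thus $\FF(T(u),T(u))\le\FF(u_\lambda,u_\lambda)$. Differentiating at $\lambda=0$, we get $\FF(u-T(u),T(u))\ge0$ and hence $\FF(u,T(u))\ge0$. The same is true for $\EE$. With $u=ny_n$, it follows that
\[
(Ly_n+y_n,L\psi_n+\psi_n)=(Ly_n,L\psi_n)+2\EE(y_n,\psi_n)+(y_n,\psi_n)\ge-C_0\norm{y_n}\,\norm{\psi_n}.
\]
Next, the Markov property gives $\abs{e^{-\tau L}\psi_n}\le\eps$ for $\tau>0$. Since $L\psi_n$ is the $L^2$-limit of $(\psi_n-e^{-\tau L}\psi_n)/\tau$, we have $\pm L\psi_n\ge0$ a.e.\ in $\{\psi_n=\pm\eps\}$. The function $\pm(p_n-\psi_n)$ can be positive only in that set. Therefore,
\[
(p_n,L\psi_n+\psi_n)\ge(\psi_n,L\psi_n+\psi_n)=\norm{\psi_n}^2 .
\]
The right-hand side of \eqref{eq:reg} contributes $\EE_1(\tilde f,\psi_n)$. Altogether, $\norm{\psi_n}\le(1+C_0)\norm{\tilde f}$.

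Along a subsequence, $y_n\to y$ a.e.\ in $\Omega$, and $\psi_n/\eps$ converges weakly in $W$ to some $\psi$. As $\psi_n\to\pm\eps$ a.e.\ in $\{\pm y>0\}$, this $\psi$ has the asserted properties.
\end{proof}

We can now prove the dual counterpart of Mignot's theorem.

\begin{theorem}\label{thm:mignot}
In the setting of Section~\ref{sec:setting}, let $W$ be of square root type, let \eqref{eq:A} hold, and let $f\in L^2(\Omega)$ satisfy \eqref{eq:slater}. Then $S:V^\star\to V$ is Hadamard directionally differentiable at $f$. For every $g\in V^\star$, the derivative $\delta=S'(f;g)$ is the unique solution of
\begin{equation}\label{eq:mignot}
\delta\in\KK(Z),\qquad\dual{A\delta-g}{v-\delta}\ge0\qquad\forall v\in\KK(Z),
\end{equation}
where $\KK(Z)=(\TT_M(q)\cap y^\perp)^\circ$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:criterion} with the indicator function of $\KK(Z)$. If $v\in\NN+\R y$, then $y+tv\in\NN$, and hence $J_t(v)=0$, for small $t$. Together with \eqref{eq:cone}, this gives condition (i).

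For (ii), let $g\in V$, $t_n\searrow0$ and $z_{t_n}\weakly z$. Put $w_n:=z_{t_n}^-$ and $w:=z^-$. By symmetry, it suffices to show that $w=0$ q.e.\ on $Z\cap F_+$.

The load $f+t_ng$ satisfies \eqref{eq:slater} with $f_1+t_ng$ and the same $\eps$. Proposition~\ref{prop:separation} provides functions $\psi_n$ for the solutions $y_n:=y+t_nz_{t_n}$, and these functions are bounded in $W$. Along a subsequence, $\psi_n\weakly\psi$ in $W$, and $\psi_n\to\psi$ and $y_n\to y$ a.e.\ in $\Omega$. In particular, $\abs\psi\le1$, and $\psi=1$ a.e.\ in $\{y>0\}$.

We have $\min(y_n^-,1+\psi_n)=0$ a.e., and thus q.e. Moreover, $y_n^-=t_nw_n$ q.e.\ on $Z$. Hence the functions
\[
\min(w_n,1+\psi_n)=w_n-(w_n-\psi_n-1)^+
\]
vanish q.e.\ on $Z$. They are bounded in $V$ and converge in $L^2$, so
\begin{equation}\label{eq:first}
\min(w,1+\psi)=0\quad\text{q.e.\ on }Z.
\end{equation}
On the other hand, $\min(w,1-\psi)\in V$ vanishes a.e.\ in $\{y>0\}$, and by \eqref{eq:ae} also a.e.\ in $Z\cap P_+$. Since $y\ge0$ a.e.\ in $P_+$, we infer from \eqref{eq:qsupp} that
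\begin{equation}\label{eq:second}
\min(w,1-\psi)=0\quad\text{q.e.\ on }F_+ .
\end{equation}
The functions $1+\psi$ and $1-\psi$ have no common zero. Thus \eqref{eq:first} and \eqref{eq:second} give $w=0$ q.e.\ on $Z\cap F_+$.
\end{proof}

For symmetric $A$, \eqref{eq:mignot} and Moreau's decomposition say that the derivative $g-A\delta$ of the projection $f\mapsto q$ is the projection of $g$ onto $\TT_M(q)\cap y^\perp$, both taken in the metric of $A^{-1}$. This is Mignot's formula. It is derived in \cite[Theorem~2.3]{CWa} under the hypothesis that $M$ is polyhedric at $q$ with respect to $y$.

That hypothesis can fail in Theorem~\ref{thm:mignot}. In (F) with $s\le1/2$, take a compact null set $K\subset\Omega$ of positive capacity, a function $0\le y\in C_c^\infty(\Omega)$ whose zero set in a neighborhood of $K$ equals $K$, and $q=1$. The smooth load $f=Ay+1$ satisfies \eqref{eq:slater} for the bounds $\pm1$, but $M$ is not polyhedric at $q$ with respect to $y$, by \cite[Theorem~3.1]{CWa}.

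\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item Consider (F) with $s\le1/2$, or (T), and let $a=-1$ and $b=1$. Suppose that $f\in L^\infty(\Omega)$ has essential oscillation less than $2$ in some neighborhood of each point of $\overline\Omega$. Then the conclusion of Theorem~\ref{thm:mignot} holds. In particular, it holds for all $f\in C(\overline\Omega)$.
\item Let $D$ be a bounded $C^{1,1}$-domain and let $\kappa\in L^2(\partial D)$ satisfy $\kappa\ge\eps>0$. The map that sends $\ell\in H^1(D)^\star$ to the solution of the Tresca problem
\[
\min_{u\in H^1(D)}\ \tfrac12\norm u_{H^1(D)}^2-\dual\ell u+\int_{\partial D}\kappa\abs u\dd\mu
\]
is Hadamard directionally differentiable at every $\ell$ that is the sum of a volume force in $L^2(D)$ and a traction $h_0+h_1$ with $h_1\in H^{1/2}(\partial D)$ and $\abs{h_0}\le\kappa-\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
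(i) Cover $\overline\Omega$ by finitely many open sets in which $\abs{f-c_i}\le1-\eps$ with constants $c_i$ and some $\eps>0$. For a subordinate smooth partition of unity $(\varphi_i)$, the function $f_1=\sum_ic_i\varphi_i$ satisfies \eqref{eq:slater}.

(ii) Let $E:H^{1/2}(\partial D)\to H^1(D)$ be the extension with $-\Delta Ev+Ev=0$. Its range is the orthogonal complement of $H_0^1(D)$. The solution is therefore $u_0+ES(E^\star\ell)$, where $u_0\in H_0^1(D)$ solves the linear Dirichlet problem with load $\ell$, and $S$ belongs to (T) with $b=-a=\kappa$. For the stated loads, $u_0\in H^2(D)$ and $E^\star\ell=h_0+h_1-\partial_\nu u_0$. Thus \eqref{eq:slater} holds with $f_1=h_1-\partial_\nu u_0$.
\end{proof}

\subsection{Fractional Sobolev spaces of order greater than one half}

We now consider (F) with $1/2<s<1$, $a=-1$, $b=1$ and $f\in L^\infty(\Omega)$. Then $(-\Delta)^sy=f-q$ is bounded in $\Omega$. By the maximum principle, $y$ is bounded, and the interior estimate \cite[Theorem~1.1]{RS} gives
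\[
y\in C^{1,\alpha}_{\mathrm{loc}}(\Omega),\qquad\alpha:=2s-1 .
\]
We split $Z\cap\Omega$ into
\[
\Gamma:=\{x\in\Omega\mid y(x)=0,\ \nabla y(x)\ne0\},\qquad
Z_0:=\{x\in\Omega\mid y(x)=0,\ \nabla y(x)=0\}.
\]
The set $\Gamma$ is a $C^1$-hypersurface, on which elements of $V$ have traces. It may have infinitely many components accumulating at $Z_0$, and $Z_0$ need not have any regularity. For $E\subset\R^d$, we write
\[
[v]_E^2:=\int_E\int_E\frac{\abs{v(x)-v(x')}^2}{\abs{x-x'}^{d+2s}}\dd x\dd x' .
\]
On subsets of a line, the same symbol denotes the one-dimensional seminorm. We first compute the limit of $G_t^+$ away from $Z_0$.

\begin{lemma}\label{lem:regular}
Let $\varphi\in C_c(\Omega\setminus Z_0)$, $t_n\searrow0$, and $w_n\weakly w$ in $V$ with $0\le w_n\le m$ for a constant $m$. Then
\[
\frac1{t_n}\int_\Omega\varphi\,(1+q)\Bigl(w_n-\frac{y^+}{t_n}\Bigr)^+\dd x\to\int_\Gamma\frac{\varphi\,w^2}{\abs{\nabla y}}\dd\HH^{d-1}.
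\]
\end{lemma}

\begin{proof}
The integrand vanishes unless $0\le y\le mt_n$. After a partition of unity and a rotation, we may assume that $\varphi$ is supported near a point of $\Gamma$, in an open set where $(\xi,r)=(x_1,\dots,x_{d-1},y(x))$ are $C^1$-coordinates. Multiply $w_n$ by a cut-off function for this set that equals one on the support of $\varphi$. In the new coordinates, the resulting functions are bounded in $H^s(\R^d)$ and supported in a fixed compact set. They converge in $H^\sigma(\R^d)$ for $1/2<\sigma<s$, and hence in $C_b(\R;L^2(\R^{d-1}))$. With $r=t_n\tau$, the left-hand side becomes
\[
2\int_0^m\int_{\R^{d-1}}\frac\varphi{\abs{\partial_dy}}(\xi,t_n\tau)\,\bigl(w_n(\xi,t_n\tau)-\tau\bigr)^+\dd\xi\dd\tau .
\]
This converges to $\int(\varphi w^2/\abs{\partial_dy})(\xi,0)\dd\xi$. Finally, $\mathrm d\xi/\abs{\partial_dy}=\mathrm d\HH^{d-1}/\abs{\nabla y}$ on $\Gamma$.
\end{proof}

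The main step is to treat $Z_0$. It uses the exact Hölder exponent $2s-1$.

\begin{proposition}\label{prop:singular}
Let $t_n\searrow0$ and $0\le w_n\weakly w$ in $V$, and let $G_{t_n}^+(w_n)$ be bounded. Then
\begin{equation}\label{eq:liminf}
\int_\Gamma\frac{w^2}{\abs{\nabla y}}\dd\HH^{d-1}\le\liminf_nG_{t_n}^+(w_n),
\end{equation}
and $w=0$ q.e.\ on $Z_0\cap F_+$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:liminf} follows from Lemma~\ref{lem:regular}, applied to $\min(w_n,m)$, and monotone convergence.

For the second claim, we may replace $w_n$ by $\min(w_n,\varphi)$ with an arbitrary $\varphi\in C_c^\infty(\Omega;[0,1])$. Thus we assume that $0\le w_n\le1$ and that all $w_n$ vanish outside a compact set $K\subset\Omega$. Fix $r_0>0$ such that the closed $8r_0$-neighborhood of $K$ lies in $\Omega$, and let $\Lambda>0$ be an $\alpha$-Hölder constant of $\nabla y$ there. We construct a decomposition $w=u_1+u_2+u_3$ in $V$ such that $u_1$ and $u_2$ vanish q.e.\ on $Z_0$ and $u_3$ vanishes q.e.\ on $F_+$.

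\emph{Step 1: the part near $\Gamma$.}
For $x\in\Gamma\cap K$, set $r(x):=c\abs{\nabla y(x)}^{1/\alpha}$, where $c>0$ is so small that $r\le r_0$ and $\Lambda(8c)^\alpha\le1/4$. Then
\begin{equation}\label{eq:slow}
\abs{\nabla y-\nabla y(x)}\le\tfrac14\abs{\nabla y(x)}\quad\text{in }B_{8r(x)}(x).
\end{equation}
By Vitali's lemma, $\Gamma\cap K$ is covered by countably many balls $B_i=B_{r_i}(x_i)$, $r_i=r(x_i)$, such that the balls $\frac15B_i$ are disjoint. If $3B_i$ meets $3B_k$ and $r_k\le r_i$, then \eqref{eq:slow} gives $r_k\ge(3/4)^{1/\alpha}r_i$. Hence the balls $3B_i$ have bounded overlap.

By \eqref{eq:slow}, the set $\Gamma\cap3B_i$ contains a $1$-Lipschitz graph through $x_i$ over a $(d-1)$-dimensional disc of radius $r_i$, and $r_i^{1-2s}\le C/\abs{\nabla y}$ in $3B_i$. The trace and Poincaré inequalities, scaled to $3B_i$, yield
\[
r_i^{-2s}\int_{3B_i}w^2\dd x
\le C[w]_{3B_i}^2+Cr_i^{1-2s}\int_{\Gamma\cap3B_i}w^2\dd\HH^{d-1}
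\]
with $C$ independent of $i$. Let $\zeta_i:\R^d\to[0,1]$ be $1/r_i$-Lipschitz, equal to one in $B_i$, and zero outside $2B_i$. Then
\[
\norm{\zeta_iw}^2\le C[w]_{3B_i}^2+Cr_i^{-2s}\int_{3B_i}w^2\dd x
\le C[w]_{3B_i}^2+C\int_{\Gamma\cap3B_i}\frac{w^2}{\abs{\nabla y}}\dd\HH^{d-1}.
\]
By \eqref{eq:liminf} and the bounded overlap, $\sum_i\norm{\zeta_iw}^2<\infty$. Since $\norm{\max_{i\le k}\zeta_iw}^2\le\sum_i\norm{\zeta_iw}^2$, these finite maxima converge weakly in $V$ to $u_1:=\sup_i\zeta_iw$. (We set $u_1:=0$ if $\Gamma\cap K=\emptyset$.) Each of them vanishes near $Z_0$, so $u_1=0$ q.e.\ on $Z_0$.

The remainder $v:=w-u_1$ satisfies $0\le v\le w$ and vanishes in the open set $\bigcup_iB_i\cup(\R^d\setminus K)$, which contains $\Gamma\cup\partial\Omega$.

\emph{Step 2: cutting along the boundary of the positive phase.}
Let $U:=\{x\in\Omega\mid y(x)>0\}$. We claim that $u_2:=v\chi_U$ belongs to $V$.

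Let $\mathrm d\ell$ be the invariant measure on the affine lines in $\R^d$. By polar coordinates and Fubini's theorem, $[u]_{\R^d}^2$ and $\norm u_{L^1(\R^d)}$ are fixed multiples of $\int[u]_\ell^2\dd\ell$ and $\int\norm u_{L^1(\ell)}\dd\ell$, respectively. After passing to a subsequence, $w_n\to w$ in $L^2(\ell)$ for a.e.\ $\ell$. By Fatou's lemma, for a.e.\ $\ell$ there is a further subsequence along which
\[
[w_n]_\ell^2+\frac1{t_n}\int_{U\cap\ell}\Bigl(w_n-\frac y{t_n}\Bigr)^+\dd\HH^1\le C_\ell<\infty .
\]
As $s>1/2$, the restrictions of $w_n$, $w$ and $v$ to such a line have continuous representatives, and $w_n\to w$ uniformly on $\ell$ along this subsequence.

Let $x_0$ be a boundary point of $U\cap\ell$ in $\ell$. We show that $v(x_0)=0$. For $x_0\in\Gamma\cup\partial\Omega$, this follows from Step~1. Otherwise $x_0\in Z_0$. Suppose that $w(x_0)>2\eps>0$. Given $\gamma>0$, there is an interval $I\subset\ell\cap\Omega$ around $x_0$ in which $\abs{\nabla y}\le\gamma$ and, for large $n$, $w_n\ge2\eps$. The function $y$ takes the value zero and a positive value in $I$. For large $n$, the set $I\cap\{0<y<\eps t_n\}$ therefore has length at least $\eps t_n/\gamma$. This implies $C_\ell\ge\eps^2/\gamma$, which is false for small $\gamma$. Hence $0\le v(x_0)\le w(x_0)=0$.

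We now use the fractional Hardy inequality \cite{Dy}: if $1/2<s<1$, $I$ is a bounded interval, and $u\in H^s(I)$ vanishes at the endpoints, then $\int_Iu^2\dist(\cdot,\partial I)^{-2s}\le C_s[u]_I^2$. By scaling, $C_s$ does not depend on $I$. Summing over the components $I$ of $U\cap\ell$, we obtain
\[
[v\chi_U]_\ell^2\le[v]_\ell^2+C\sum_I\int_I\frac{v^2}{\dist(\cdot,\partial I)^{2s}}\dd\HH^1\le C[v]_\ell^2 ,
\]
where $C$ depends only on $s$. Integration over $\ell$ proves $u_2\in V$.

The function $u_3:=v-u_2\in V$ vanishes a.e.\ in $U$, and by \eqref{eq:ae} a.e.\ in $Z\cap P_+$. By \eqref{eq:qsupp}, $u_3=0$ q.e.\ on $F_+$.

\emph{Step 3: $u_2=0$ q.e.\ on $Z_0$.}
Only $Z_0\cap K$ has to be considered. Fix $\eps>0$ and put $v_n:=(\min(w_n,u_2)-\eps)^+$. Then $v_n\weakly(u_2-\eps)^+$, $0\le v_n\le1$, and $v_n=0$ a.e.\ outside $U$. Define $\varrho_n$ by $\Lambda(2\varrho_n)^{2s}=\eps t_n$, and let $E_n$ be the $2\varrho_n$-neighborhood of $Z_0\cap K$. For large $n$, we have $\abs y\le\eps t_n$ in $E_n$, and hence
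\[
\int_{E_n}v_n^2\dd x\le\int_U\Bigl(w_n-\frac y{t_n}\Bigr)^+\dd x\le Ct_n=C_\eps\varrho_n^{2s}.
\]
Let $\vartheta_n:\R^d\to[0,1]$ be $1/\varrho_n$-Lipschitz, equal to one near $Z_0\cap K$, and zero outside $E_n$. Then
\[
[\vartheta_nv_n]_{\R^d}^2\le C[v_n]_{\R^d}^2+C\varrho_n^{-2s}\int_{E_n}v_n^2\dd x
\]
is bounded, and $\vartheta_nv_n\to0$ in $L^2$. Thus $(u_2-\eps)^+$ is the weak limit of the functions $(1-\vartheta_n)v_n$, which vanish near $Z_0\cap K$. It follows that $u_2\le\eps$ q.e.\ on $Z_0\cap K$, and we let $\eps\to0$.
\end{proof}

\begin{theorem}\label{thm:curved}
Consider (F) with $1/2<s<1$, $a=-1$ and $b=1$. Then $S:V^\star\to V$ is Hadamard directionally differentiable at every $f\in L^\infty(\Omega)$. For every $g\in V^\star$, the derivative $S'(f;g)$ is the unique solution of
\begin{equation}\label{eq:curved}
\min_{z\in\KK(Z_0)}\ \frac12\dual{Az}{z}-\dual gz+\int_\Gamma\frac{z^2}{\abs{\nabla y}}\dd\HH^{d-1}.
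\end{equation}
\end{theorem}

\begin{proof}
Let $J(z)$ be the integral in \eqref{eq:curved} for $z\in\KK(Z_0)$, and $J(z):=\infty$ otherwise. This functional is proper and convex, and it is lower semicontinuous by Fatou's lemma. Condition (ii) of Lemma~\ref{lem:criterion} follows from Proposition~\ref{prop:singular} and its counterpart for $G_t^-$.

For (i), let $z\in\dom J$ and $\rho:=\dist(\cdot,Z_0\cup(\R^d\setminus\Omega))$. Since $C_c^\infty(\Omega)$ is dense in $V$, we have $z=0$ q.e.\ outside $\Omega$, so $z\in\KK(\{\rho=0\})$. Take $z_k$ and $\gamma_k$ from Lemma~\ref{lem:approx}. By \eqref{eq:sign}, the integrands in $J_t(z_k)$ vanish outside the compact set $\{\rho\ge\gamma_k\}\subset\Omega\setminus Z_0$. We apply Lemma~\ref{lem:regular} and its counterpart with a function $0\le\varphi\le1$ that equals one on this set. As $\abs{z_k}\le\abs z$, we obtain $\lim_{t\searrow0}J_t(z_k)\le J(z)$.
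\end{proof}

\begin{corollary}\label{cor:notmignot}
In the setting of Theorem~\ref{thm:curved}, there are $f\in C^\infty(\overline\Omega)$ and $g\in V^\star$ such that $S'(f;g)$ does not solve \eqref{eq:mignot}.
\end{corollary}

\begin{proof}
Let $\varphi\in C_c^\infty(\Omega)$ have a zero at which $\nabla\varphi\ne0$, and let $f=\lambda A\varphi$. Since $A(y-\lambda\varphi)=-q$, the difference $y-\lambda\varphi$ is bounded in $C^1_{\mathrm{loc}}(\Omega)$ uniformly in $\lambda$. Thus $\Gamma\ne\emptyset$ for large $\lambda$. Elements of $\NN$ have opposite signs on the two sides of $\Gamma$, so by \eqref{eq:cone} all elements of $\KK(Z)$ have zero trace on $\Gamma$. Choose $v\in C_c^\infty(\Omega\setminus Z_0)$ with nonzero trace on $\Gamma$, and set $\dual gz:=\dual{Av}z+2\int_\Gamma vz/\abs{\nabla y}\dd\HH^{d-1}$. Then $v$ solves \eqref{eq:curved}, but $v\notin\KK(Z)$.
\end{proof}

\section{Loads at which differentiability fails}\label{sec:counter}

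We now show that the conditions on the load in Theorems~\ref{thm:mignot} and~\ref{thm:curved} are sharp. Our solutions consist of infinitely many periodic layers of small bumps. Like the perforations in \cite{CiMu}, each layer has small volume and large capacity. It acts on $z_t$ as an obstacle for certain step sizes $t$ and is almost invisible for much larger and much smaller ones.

\begin{theorem}\label{thm:counter}
Let $a=-1$ and $b=1$. In each of the following cases, there are a load $f$ as stated and a smooth direction $g$ such that $(S(f+tg)-S(f))/t$ converges neither in $L^2(\Omega)$ nor weakly in $V$ as $t\searrow0$.
\begin{enumerate}
\item Case (F) with $0<s\le1/2$, or case (T) with $D$ of class $C^\infty$: $f=f_0+f_1$ with $\abs{f_0}=1$ and $f_1\in W\cap C^\infty(X)$, and $S(f)\in C_c^\infty(\Omega)$.
\item Case (F) with $1/2<s<1$ and $d\ge2$: $f\in L^p(\Omega)$ for all $p<\infty$.
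\end{enumerate}
\end{theorem}

\begin{proof}
We work in an open cube $Q$ whose closure lies in $\Omega$, or in a coordinate patch of $\partial D$. In $Q$, the measure $\mu$ is comparable to the Lebesgue measure $\abs\cdot$. Fix $w_0\in C_c^\infty(\Omega;[0,1])$ with $w_0=1$ in $Q$, and a number $\sigma>0$ to be chosen at the end. Note that $d\ge2s$ in all cases.

\emph{Step 1: a single layer.}
Choose a radial $\phi\in C_c^\infty(B_1)$ such that $\phi=0$ in $B_{1/8}$, $\{\phi>0\}=\{1/8<\abs x<1/2\}$, and $\nabla\phi\ne0$ on $\partial B_{1/2}$. Choose $\zeta\in C_c^\infty(B_{1/4};[0,1])$ with $\zeta=1$ in $B_{1/8}$. For $0<\eta\le1$, the function $\phi_\eta:=\phi+\eta\zeta$ is positive exactly in $B_{1/2}$ and equals $\eta$ in $B_{1/8}$.

Let $O\subset Q$ be open, $0<\theta<2^{-d}$ and $r,h>0$. Consider the closed cubes contained in $O$ of the grid with mesh size $l:=r\theta^{-1/d}$. Let $x_i$ be their centers and $\Pi$ their union. There are at most $\abs Ql^{-d}$ of them. Put
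\[
u:=h\sum_i\phi_\eta\Bigl(\frac{\cdot-x_i}r\Bigr),\qquad
Y:=\bigcup_i\overline{B_r(x_i)},\qquad
H_t(u;w):=\frac2t\int_{\{u>0\}}\Bigl(w-\frac ut\Bigr)^+\dd\mu .
\]
With a constant $C_1$ independent of $O,\theta,r,h,\eta$ and $t$, we have
\begin{gather}
\abs Y\le C_1\theta,\qquad H_t(u;w)\le C_1\theta/t\quad\text{if }0\le w\le1,\label{eq:L1}\\
\lim_{t\searrow0}H_t(u;w_0)\le C_1\theta/h,\label{eq:L2}\\
\int_\Pi w\dd x\le C_1\Bigl(\frac t\theta H_t(u;w)+\frac{h\eta}t+c(\theta)r^s\norm w\Bigr)\quad\text{if }0\le w\in V,\label{eq:L3}\\
\norm{Lu}_{L^p(\R^d)}\le C_1hr^{-2s}\theta^{1/p}\quad\text{for }1\le p\le\infty\text{ in case (F)}.\label{eq:L4}
\end{gather}
Here $c(\theta):=\theta^{-1/2}$ if $d>2s$, and $c(\theta):=\theta^{-1/2}(1+\abs{\log\theta})$ if $d=2s$.

Estimate \eqref{eq:L1} is immediate. By the coarea formula, the limit in \eqref{eq:L2} is comparable to $\int_{\partial\{u>0\}}\abs{\nabla u}^{-1}\dd\HH^{d-1}$, to which each sphere contributes at most $Cr^d/h$. For $p=1$ and $p=\infty$, \eqref{eq:L4} follows from $\abs{L\phi_\eta(x)}\le C(1+\abs x)^{-d-2s}$ and $l>2r$. The other exponents follow by interpolation.

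To prove \eqref{eq:L3}, let $Q_i$ be the cube with center $x_i$. We compare the means of $w$ over concentric cubes with side lengths of order $2^kr\le l$, using the Poincaré inequality. This shows that the means over $Q_i$ and over $B_{r/8}(x_i)$ differ by at most
\[
C\sum_{k\ge0,\ 2^kr\le l}(2^kr)^{s-d/2}\,[w]_{Q_i}\le Cc(\theta)\,r^s\,l^{-d/2}\,[w]_{Q_i}.
\]
Multiplying by $l^d$, summing over $i$ and using the Cauchy--Schwarz inequality, we get
\[
\int_\Pi w\dd x\le\frac C\theta\sum_i\int_{B_{r/8}(x_i)}w\dd x+Cc(\theta)r^s\norm w .
\]
In the balls $B_{r/8}(x_i)$, we have $w\le(w-u/t)^++h\eta/t$. This gives \eqref{eq:L3}.

\emph{Step 2: choice of the parameters.}
Set $\tau_0:=1$. Suppose that layers $u_1,\dots,u_{k-1}$ and numbers $\tau_0>\dots>\tau_{k-1}>0$ have been chosen. We place the layer $u_k$ in $O_k:=Q\setminus(Y_1\cup\dots\cup Y_{k-1})$ and require
\begin{equation}\label{eq:par}
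C_1\theta_k\le2^{-k}\min(\sigma\tau_{k-1},\abs Q/2),\qquad
\abs{O_k\setminus\Pi_k}\le1/k,\qquad c(\theta_k)r_k^s\le1/k .
\end{equation}
In case (i), we first choose $\theta_k$ and then $r_k$ small enough. Afterwards we take $h_k$ so small that $\norm{u_k}_{C^k}\le2^{-k}$ for every value of $\eta_k$.

In case (ii), we set $\theta_k:=k^2r_k^{2s}$ and $h_k:=2^kC_1\theta_k/\sigma$. Then $c(\theta_k)r_k^s=1/k$, and $h_kr_k^{-2s}$ does not depend on $r_k$. Since $d>2s$, both $\theta_k$ and the mesh size tend to zero with $r_k$. For small $r_k$, we therefore have \eqref{eq:par}, and by \eqref{eq:L4} also $\norm{Lu_k}_{L^p}\le2^{-k}$ for $1\le p\le k$ and every value of $\eta_k$.

In both cases, we put $t_k:=\theta_k/k$ and $\eta_k:=\min(1,t_k/(kh_k))$. Then \eqref{eq:L3} becomes
\begin{equation}\label{eq:hard}
\int_{\Pi_k}w\dd x\le\frac{C_1}k\bigl(H_{t_k}(u_k;w)+1+\norm w\bigr)\qquad\text{for }0\le w\in V.
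\end{equation}

Finally, we choose $0<\tau_k<\min(\tau_{k-1},1/k)$ and $w_k\in V$ such that
\begin{equation}\label{eq:soft}
0\le w_k\le1,\qquad\norm{w_k-w_0}\le1/k,\qquad\sum_{i\le k}H_{\tau_k}(u_i;w_k)\le\sigma .
\end{equation}
In case (ii), $w_k=w_0$ and any small $\tau_k$ will do, by \eqref{eq:L2}. In case (i), the set $\Sigma:=\bigcup_{i\le k}\partial\{u_i>0\}$ is a finite union of spheres. It has zero capacity because $s\le1/2$, see \cite[Theorem~5.1.9]{AH}. We take $w_k:=w_0(1-e)$, where $e$ is the equilibrium potential of an open neighborhood of $\Sigma$ with sufficiently small capacity. Outside this neighborhood, $u_i$ has a positive lower bound on $\{u_i>0\}$. Thus the sum in \eqref{eq:soft} is zero for small $\tau_k$.

\emph{Step 3: the load.}
The sets $Y_k$ are pairwise disjoint. Let $y:=\sum_ku_k$. In case (i), $y\in C_c^\infty(\Omega)$, so $Ay$ is the restriction to $\Omega$ of a smooth function in $W$. In case (ii), $\sum_kLu_k$ converges in $L^p$ for every $p<\infty$. Hence the series for $y$ converges in $V$, and $Ay\in L^p(\Omega)$ for all $p<\infty$.

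Set $q:=1$ in $\{y>0\}$ and $q:=-1$ elsewhere, and let $f:=Ay+q$. Then $y=S(f)$, the load has the stated form, and $G_t^+(w)=\sum_kH_t(u_k;w)$.

Let $g:=-Aw_0$. As $A$ is symmetric, \eqref{eq:VIt} says that $z_t$ minimizes
\[
z\mapsto\tfrac12\dual{A(z+w_0)}{z+w_0}+J_t(z).
\]
By \eqref{eq:L1}, \eqref{eq:par} and \eqref{eq:soft}, we have $J_{\tau_k}(-w_k)\le\sigma+\sum_{i>k}C_1\theta_i/\tau_k\le2\sigma$. Comparing $z_{\tau_k}$ with $-w_k$, we find
\begin{equation}\label{eq:seq1}
\limsup_k\int_Q(z_{\tau_k}+1)^2\dd x\le C_2\sigma,
\end{equation}
where $C_2$ does not depend on $\sigma$.

On the other hand, $\norm{z_t}$ and $J_t(z_t)$ are bounded, so \eqref{eq:hard} gives $\int_{\Pi_k}z_{t_k}^-\dd x\to0$. By \eqref{eq:L1} and \eqref{eq:par}, $\abs{\Pi_k}\ge\abs Q/2-1/k$. Since $(z+1)^2\ge1-2z^-$, it follows that
\begin{equation}\label{eq:seq2}
\liminf_k\int_Q(z_{t_k}+1)^2\dd x\ge\abs Q/2 .
\end{equation}
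If $C_2\sigma<\abs Q/2$, then \eqref{eq:seq1} and \eqref{eq:seq2} exclude convergence of $z_t$ in $L^2(\Omega)$. By compactness, they also exclude weak convergence in $V$.
\end{proof}

Corollaries~\ref{cor:examples} and~\ref{cor:notmignot} and Theorems~\ref{thm:curved} and~\ref{thm:counter} combine to give the following classification.

\begin{corollary}\label{cor:classification}
Consider (F) with $0<s<1$ and $j=\norm\cdot_{L^1(\Omega)}$.
\begin{enumerate}
\item $S$ is Hadamard directionally differentiable at every $f\in C(\overline\Omega)$.
\item Mignot's formula \eqref{eq:mignot} holds at every $f\in C(\overline\Omega)$ if and only if $s\le1/2$.
\item $S$ is directionally differentiable at every $f\in L^\infty(\Omega)$ if and only if $s>1/2$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Our results have two consequences for the sensitivity analysis of \eqref{eq:VI}.

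First, conditions on the contact set are needed for polyhedricity, as shown in \cite{CWa}, but they are not needed for differentiability in the settings of Theorems~\ref{thm:mignot} and~\ref{thm:curved}. In the first of these, even the formula for the derivative is unchanged. The parts of the zero set with zero measure and positive capacity only contribute sign constraints to the cone $\KK(Z)$. For $1/2<s<1$ and bounded loads, finite nonzero curvature occurs on the transversal part $\Gamma$ and nowhere else.

Second, some condition on the data is necessary. Second-order epi-differentiability in the sense of Mosco implies directional differentiability, see \cite{Do,CWb}. Theorem~\ref{thm:counter}(i) therefore shows that the Tresca functional on $H^{1/2}(\partial D)$ can fail to be twice epi-differentiable in this sense at a smooth function, for a suitable subgradient, even with a smooth boundary and a constant friction threshold. For scalar friction on $C^{1,1}$-domains, the Slater condition \eqref{eq:slater} rules this out and can be checked without solving the problem. Vector-valued friction and boundaries that are only Lipschitz are not covered by our results.

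\begin{thebibliography}{99}

\bibitem[Adams and Hedberg, 1996]{AH}
D.~R. Adams and L.~I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.

\bibitem[Allen et al., 2015]{ALP}
M.~Allen, E.~Lindgren and A.~Petrosyan. The two-phase fractional obstacle problem. \emph{SIAM J. Math. Anal.} 47 (2015). arXiv:1212.1492.

\bibitem[Bourdin et al., 2022]{BCJ}
L.~Bourdin, F.~Caubet and A.~Jacob de Cordemoy. Sensitivity analysis of a scalar mechanical contact problem with perturbation of the Tresca's friction law. \emph{J. Optim. Theory Appl.} 192 (2022). arXiv:2410.11760.

\bibitem[Brezis, 1972]{Br}
H.~Brezis. Problèmes unilatéraux. \emph{J. Math. Pures Appl.} 51 (1972).

\bibitem[Christof, 2018]{Ch}
C.~Christof. \emph{Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind}. Dissertation, TU Dortmund, 2018.

\bibitem[Christof and Meyer, 2019]{CM}
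C.~Christof and C.~Meyer. Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind. \emph{Set-Valued Var. Anal.} 27 (2019).

\bibitem[Christof and Wachsmuth, 2017a]{CWa}
C.~Christof and G.~Wachsmuth. On the non-polyhedricity of sets with upper and lower bounds in dual spaces. arXiv:1711.02588.

\bibitem[Christof and Wachsmuth, 2017b]{CWb}
C.~Christof and G.~Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. arXiv:1711.02720.

\bibitem[Cioranescu and Murat, 1982]{CiMu}
D.~Cioranescu and F.~Murat. Un terme étrange venu d'ailleurs. In \emph{Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar, Vol.~II}. Pitman, 1982.

\bibitem[Colombo and Figalli, 2024]{CF}
G.~Colombo and A.~Figalli. Generic regularity of equilibrium measures for the logarithmic potential with external fields. arXiv:2412.15825.

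\bibitem[De los Reyes and Meyer, 2016]{DM}
J.~C. De los Reyes and C.~Meyer. Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind. \emph{J. Optim. Theory Appl.} 168 (2016). arXiv:1404.4787.

\bibitem[Do, 1992]{Do}
C.~N. Do. Generalized second-order derivatives of convex functions in reflexive Banach spaces. \emph{Trans. Amer. Math. Soc.} 334 (1992).

\bibitem[Dyda, 2004]{Dy}
B.~Dyda. A fractional order Hardy inequality. \emph{Illinois J. Math.} 48 (2004).

\bibitem[Fukushima et al., 2011]{FOT}
M.~Fukushima, Y.~Oshima and M.~Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. 2nd ed., De Gruyter, 2011.

\bibitem[Girouard et al., 2021]{GKLP}
A.~Girouard, M.~Karpukhin, M.~Levitin and I.~Polterovich. The Dirichlet-to-Neumann map, the boundary Laplacian, and Hörmander's rediscovered manuscript. arXiv:2102.06594.

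\bibitem[Haraux, 1977]{Ha}
A.~Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. \emph{J. Math. Soc. Japan} 29 (1977).

\bibitem[Hintermüller and Surowiec, 2018]{HS}
M.~Hintermüller and T.~M. Surowiec. On the directional differentiability of the solution mapping for a class of variational inequalities of the second kind. \emph{Set-Valued Var. Anal.} 26 (2018).

\bibitem[McLean, 2000]{McL}
W.~McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.

\bibitem[Mignot, 1976]{Mi}
F.~Mignot. Contrôle dans les inéquations variationelles elliptiques. \emph{J. Funct. Anal.} 22 (1976).

\bibitem[Ros-Oton and Serra, 2016]{RS}
X.~Ros-Oton and J.~Serra. Regularity theory for general stable operators. \emph{J. Differential Equations} 260 (2016).

\bibitem[Sokołowski, 1988]{So}
J.~Sokołowski. Sensitivity analysis of contact problems with prescribed friction. \emph{Appl. Math. Optim.} 18 (1988).

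\bibitem[Sokołowski and Zolésio, 1992]{SZ}
J.~Sokołowski and J.-P. Zolésio. \emph{Introduction to Shape Optimization}. Springer, 1992.

\end{thebibliography}

\end{document}
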